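\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Distributional Robustness\\ of Linear Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal pays an agent on the basis of a nonnegative vector of signals, and knows only that its mean equals the agent's effort. \citet{zuo2026} showed that linear contracts are then worst-case optimal, assuming limited liability, a compact downward-closed action set, and a smooth, increasing, strictly convex cost. That proof works with the concave envelope of a contract and its supporting hyperplanes. We give a proof that maximizes a function of one real variable and changes the signal distribution of a single action. It applies to every contract whose worst-case payoff is defined, with no continuity assumption on the contract and no compactness assumption on the signal space. It also shows that an optimal linear contract exists when the principal's benefit is upper semicontinuous, a condition that the original statement omits but that cannot simply be dropped. The same argument yields the corresponding theorem for common agency.
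\end{abstract}

\section{Introduction}

Commissions and piece rates pay in proportion to measured performance, although a principal who knew exactly how effort affects performance could often do better with a more elaborate scheme. One explanation is that she does not know this, and wants a guarantee. \citet{carroll2015} proved that linear contracts give the best guarantee when some of the agent's actions are unknown. \citet{drt2019} proved the same when the actions are known but only the mean of each action's scalar outcome is.

\citet{zuo2026} carried the second model over to multitasking, where effort and signals are vectors. With scalar signals, one can put all probability on the smallest and largest signal, and on two points every contract is affine. Vector signals offer no such pair of points, and Zuo uses concavification to find a substitute. In this paper we show that no substitute is needed. It suffices to look at the segment from zero effort to the action that the agent already takes.

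\subsection{Our Setting and Results}

The agent chooses effort $a\in\R_+^d$ from a compact downward-closed set, at a smooth, increasing, strictly convex cost $c(a)$. He is paid $w(x)\ge0$, where the signal $x\in\R_+^d$ has mean $a$ and an otherwise unknown distribution. We give a new proof of the main theorem of \citet{zuo2026}, stated below as Theorem~\ref{thm:main}: whenever the principal's worst-case payoff $V_P(w)$ is defined, some linear contract $\phi$ has $V_P(\phi)\ge V_P(w)$. The theorem also asserts that a best linear contract exists. This is false for an arbitrary benefit function (Appendix~\ref{app:usc}), and we prove it for upper semicontinuous ones.

\paragraph{The mixing argument.}
Fix any signal distributions with the right means. Suppose the agent chooses $a$ and is paid $p$ in expectation. The principal cannot rule out that a reduced effort $sa$ works like $a$ with probability $s$ and like zero effort otherwise. In that case it earns at least $sp$. Choose $s\in[0,1]$ to maximize $sp-c(sa)$, and let the action $b=sa$ work in this way. The agent now chooses $b$, and the first-order condition for $s$ shows that he is paid at least $\ip{\nabla c(b)}{b}$. The linear contract $\nabla c(b)$ obtains the same action at exactly that price.

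\paragraph{Comparison with concavification.}
The earlier proof, which is the only one we know of, forms the concave envelope $\overline w$ and maximizes $\overline w-c$ over the $d$-dimensional action set. It extracts a supporting hyperplane by subdifferential calculus, writes the maximizer as a mixture of points where the hyperplane touches $w$, and then improves the resulting affine contract to a linear one. The mixing argument uses no envelope, no hyperplane above $w$, no contact set and no intermediate affine contract. It also avoids the question of whether the envelope is attained, which requires some regularity of $w$ (Remark~\ref{rem:regularity}).

\paragraph{Extension to common agency.}
When several principals are subject to limited liability in the aggregate, the same lemma shows that a profile of contracts with well-defined payoffs can be replaced by affine contracts without lowering any principal's guarantee (Theorem~\ref{thm:common}). This result is also Zuo's. Our proof dispenses with Carath\'eodory's theorem and interpolation.

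\subsection{Related Work}

\paragraph{Robustness with known means.}
The model and both theorems come from \citet{zuo2026}. We keep the strategy of that paper and of \citet{drt2019}: a linear contract performs equally well under all distributions with the given means, so one unfavorable choice of distributions for $w$ is enough. For scalar outcomes, distributions supported on zero and one high outcome appear in \citet{drt2019}. They give short proofs in \citet[Section~6.1 of the arXiv version]{defk2025} and in the introduction of \citet{zuo2026}. Our mixture is an analogue of these, with the entire signal distribution of the chosen action in place of the high outcome.

\paragraph{Mixing and scaling.}
Mixing an outcome distribution with a point mass at zero is also a device of \citet{carroll2015}. Bounding a payment from below by letting the agent scale down his action is how \citet[Appendix~D.1]{zuo2026}, following \citet{ruw2016}, passes from affine to linear contracts. The choice of the contract $\nabla c(b)$ comes from there as well. Our contribution is to observe that one suitably chosen mixture makes this bound apply directly to an arbitrary contract.

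\subsection{Paper Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:common} treats common agency, with the proof in Appendix~\ref{app:common}. Appendix~\ref{app:aux} discusses two questions of existence and is not used in the proofs. No proof relies on a result from the cited papers.

\section{Bilateral Principal-Agent Problem}\label{sec:model}

We use the model of \citet{zuo2026}. Actions lie in a nonempty compact set $\A\subset\R_+^d$, and signals lie in a set $\X\subset\R_+^d$. The set $\A$ is downward-closed, of which we need only that $ta\in\A$ for $a\in\A$ and $t\in[0,1]$. Action $a$ gives the principal a benefit $u(a)\ge0$ and costs the agent $c(a)$. The cost is strictly increasing, strictly convex and twice differentiable, with $c(0)=0$. (If $\A$ is not convex, convexity refers to a convex domain containing it.) We use only that $\nabla c$ is continuous and nonnegative, and that
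\begin{equation}\label{eq:tangent}
c(a)>c(b)+\ip{\nabla c(b)}{a-b}\qquad\text{for distinct }a,b\in\A.
\end{equation}

A \emph{contract} is a measurable function $w:\X\to\R_+$. A \emph{distribution mapping} $F$ assigns to each action $a$ a probability distribution $F(a)$ on $\X$. Given $w$ and $F$, the agent chooses an action $a^*$ maximizing
\[
V_A(a;w,F)=\E_{F(a)}[w]-c(a),
\]
resolving ties in the principal's favor. When this choice exists, the principal's payoff is
\[
V_P(w;F)=u(a^*)-\E_{F(a^*)}[w].
\]

\paragraph{Linear and affine contracts.}
We identify a vector $\phi\in\R_+^d$ with the \emph{linear contract} $x\mapsto\ip{\phi}{x}$. An \emph{affine contract} has the form $x\mapsto\alpha+\ip{\beta}{x}$, with $\alpha\in\R$ and $\beta\in\R^d$.

\section{Robustness of Linear Contracts}\label{sec:main}

The principal knows the mean signal of each action and nothing else about $F$.

\begin{definition}[Compatible Distributions]
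A distribution mapping $F$ is \emph{compatible} if $F(a)$ has mean $a$ for every $a\in\A$.
\end{definition}

The model presupposes that a compatible mapping exists. The worst-case payoff of a contract is
\[
V_P(w)=\inf_F V_P(w;F),
\]
where $F$ ranges over the compatible mappings under which the agent's choice exists. Thus $V_P(w)$ is \emph{defined} as soon as there is one such mapping. If there is none, the model assigns no payoff to $w$. Appendix~\ref{app:approx} gives a version of the theorem for approximate best responses, which does not need the choice to exist.

\begin{theorem}[{\citealp[Theorem~1]{zuo2026}}]\label{thm:main}
In the model of Section~\ref{sec:model}, for every contract $w$ such that $V_P(w)$ is defined, there is a linear contract $\phi\in\R_+^d$ with
\[
V_P(\phi)\ge V_P(w).
\]
If $u$ is upper semicontinuous, then some linear contract $\phi^*$ maximizes $V_P$.
\end{theorem}

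The proof compares two prices for the same action.

\paragraph{Step 1: What a Linear Contract Pays}

\begin{observation}\label{obs:linear}
Let $b\in\A$. Under every compatible mapping, $b$ is the agent's unique best response to the linear contract $\nabla c(b)$. Hence $V_P(\nabla c(b))=u(b)-\ip{\nabla c(b)}{b}$.
\end{observation}

\begin{proof}
Action $a$ gives the agent $\ip{\nabla c(b)}{a}-c(a)$. By \eqref{eq:tangent}, this is uniquely maximized at $a=b$.
\end{proof}

\paragraph{Step 2: Any Contract Can Be Made to Pay as Much}

\begin{lemma}[Mixing with Zero Effort]\label{lem:mix}
Let $w$ be a contract, and suppose the agent's choice exists under some compatible mapping $F$. Then there is a compatible mapping $G$ under which he chooses an action $b$ with
\[
\E_{G(b)}[w]\ge\ip{\nabla c(b)}{b}.
\]
\end{lemma}

\begin{proof}
Let $a$ be his choice under $F$, and let $p=\E_{F(a)}[w]$. If $p=\infty$, take $G=F$. Otherwise let $s$ be the largest maximizer of the continuous function
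\[
g(t)=tp-c(ta),\qquad t\in[0,1].
\]
Put $b=sa$, and let $G$ agree with $F$ except that
\[
G(b)=sF(a)+(1-s)F(0).
\]
This distribution has mean $b$, so $G$ is compatible. Since $w\ge0$, we have $\E_{G(b)}[w]\ge sp$.

\emph{The payment is large enough.} If $s>0$, the left derivative of $g$ at its maximizer $s$ is nonnegative, that is, $p\ge\ip{\nabla c(b)}{a}$. Multiplying by $s$ gives $sp\ge\ip{\nabla c(b)}{b}$. If $s=0$, both sides of this last inequality vanish.

\emph{The agent chooses $b$.} If $s=1$, then $G=F$ and $b=a$. If $s<1$, then for every action $a'\ne b$,
\[
V_A(b;w,G)\ge g(s)>g(1)=V_A(a;w,F)\ge V_A(a';w,F)=V_A(a';w,G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G$ and $b$ from Lemma~\ref{lem:mix}. By Observation~\ref{obs:linear},
\[
V_P(w)\le u(b)-\E_{G(b)}[w]\le u(b)-\ip{\nabla c(b)}{b}=V_P(\nabla c(b)).
\]
If $u$ is upper semicontinuous, then so is $b\mapsto u(b)-\ip{\nabla c(b)}{b}$, which therefore has a maximizer $b^*$ in the compact set $\A$. By the display, $\phi^*=\nabla c(b^*)$ is at least as good as every $w$, linear or not.
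\end{proof}

\begin{remark}[What the Proof Uses]\label{rem:regularity}
The proof works for any fixed tie-breaking rule, because either $G=F$ or the best response under $G$ is unique. It does not need $\X$ to be compact or $\A$ to equal the convex hull of $\X$. Nor does it need the concave envelope of $w$ to be attained, which can fail. For instance, take $\X=[0,1]$, $w(x)=x^2$ for $x<1$, and $w(1)=0$. The envelope at $a\in(0,1)$ equals $a$, yet every distribution with mean $a$ pays strictly less.
\end{remark}

\section{Beyond the Bilateral Setting}\label{sec:common}

In common agency, principals $i=1,\dots,n$ have benefits $u_i$ and offer measurable payments $w_i:\X\to\R$. Only the total $\sum_i w_i$ must be nonnegative. The agent is as in Section~\ref{sec:model}. He responds to the total, using any fixed tie-breaking rule. Principal $i$ receives $u_i(a^*)-\E_{F(a^*)}[w_i]$, and $V_{P_i}(w_1,\dots,w_n)$ is the infimum of this payoff over the compatible $F$ for which it is defined.

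\begin{theorem}[{\citealp[Theorem~2]{zuo2026}}]\label{thm:common}
Let $\sum_i w_i\ge0$, and suppose that under some compatible mapping the agent's choice exists and gives every principal a finite payoff. Then there are affine contracts $\psi_1,\dots,\psi_n$ with $\sum_i\psi_i\ge0$ on $\X$ such that
\[
V_{P_i}(\psi_1,\dots,\psi_n)\ge V_{P_i}(w_1,\dots,w_n)\qquad\text{for all }i.
\]
\end{theorem}

The proof, in Appendix~\ref{app:common}, applies Lemma~\ref{lem:mix} to the total payment. The principals split the slope $\nabla c(b)$ equally, and each keeps her expected payment at $b$ unchanged.

\section{Conclusion}

In this model, the robustness of linear contracts rests on one possibility that the principal cannot exclude: partial effort may act as a lottery between greater effort and none. Together with limited liability, this forces her in the worst case to pay at least the linear price for the action she obtains. The lottery involves only one segment of actions, so the number of tasks plays no role in the proof.

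\begin{thebibliography}{9}

\bibitem[Carroll(2015)]{carroll2015}
Carroll, G. (2015).
Robustness and linear contracts.
\emph{American Economic Review}, 105(2):536--563.

\bibitem[D\"utting et~al.(2025)]{defk2025}
D\"utting, P., Ezra, T., Feldman, M., and Kesselheim, T. (2025).
Combinatorial contracts.
\emph{SIAM Journal on Computing}, 54(6):1427--1455. arXiv:2109.14260.

\bibitem[D\"utting et~al.(2019)]{drt2019}
D\"utting, P., Roughgarden, T., and Talgam-Cohen, I. (2019).
Simple versus optimal contracts.
In \emph{Proceedings of the 2019 ACM Conference on Economics and Computation}, pages 369--387. arXiv:1808.03713.

\bibitem[Roth et~al.(2016)]{ruw2016}
Roth, A., Ullman, J., and Wu, Z.~S. (2016).
Watch and learn: Optimizing from revealed preferences feedback.
In \emph{Proceedings of the 48th Annual ACM Symposium on Theory of Computing}, pages 949--962.

\bibitem[Zuo(2026)]{zuo2026}
Zuo, S. (2026).
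Distributional robustness of linear contracts.
arXiv:2604.24732.

\end{thebibliography}

\appendix

\section{Proof of Robustness in Common Agency}\label{app:common}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Let $F$ be the mapping in the hypothesis, and let $a$ be the agent's choice under it. Apply Lemma~\ref{lem:mix} to $\sum_i w_i$ and $F$, obtaining $G$ and $b$, and put $p_i=\E_{G(b)}[w_i]$. Signals are nonnegative, so $F(0)$ is the point mass at $0$. Since $G(b)$ is a mixture of $F(a)$ and $F(0)$, each $p_i$ is finite. Define
\[
\psi_i(x)=p_i+\tfrac1n\ip{\nabla c(b)}{x-b}.
\]
The total of these contracts is the linear contract $\nabla c(b)$ plus the constant $\sum_i p_i-\ip{\nabla c(b)}{b}$, which is nonnegative by the lemma. So the total is nonnegative, and by Observation~\ref{obs:linear} it induces $b$ under every compatible mapping. Principal $i$ therefore always receives $u_i(b)-p_i$. This is her payoff from $(w_1,\dots,w_n)$ under $G$, and so it is at least $V_{P_i}(w_1,\dots,w_n)$.
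\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{An Optimal Contract Need Not Exist for Arbitrary Benefits}\label{app:usc}

\citet{zuo2026} states the existence of $\phi^*$ with no condition on $u$. To see that one is needed, take $\A=\X=[0,1]$ and $c(a)=a^2$. Let $u(a)=1$ for $a>1/2$, and $u(a)=0$ otherwise. The linear contract $\phi$ induces $a=\min\{\phi/2,1\}$. If $\phi\le1$, then $V_P(\phi)\le0$. If $\phi>1$, then $V_P(\phi)=1-\phi a<1/2$, and this tends to $1/2$ as $\phi\downarrow1$. The supremum is not attained.

\subsection{Approximate Best Responses}\label{app:approx}

An irregular contract may leave the agent with no best response. Call an action an \emph{$\eps$-best response} if no other action gives him more than $\eps$ of additional utility. Such actions exist for every $\eps>0$ whenever his utility is bounded above. Mixing along all rays at once shows that allowing these responses does not help the principal as $\eps\to0$.

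\begin{proposition}
In the model of Section~\ref{sec:model}, there are a compatible mapping $F^\circ$ and a function $\eta$, with $\eta(\eps)\to0$ as $\eps\to0$, such that the following holds. For every contract $w$, every $\eps\in(0,1)$ and every $\eps$-best response $a$ to $w$ under $F^\circ$,
\[
u(a)-\E_{F^\circ(a)}[w]\le V_P(\nabla c(a))+\eta(\eps).
\]
\end{proposition}

\begin{proof}
Take any compatible $F$. By compactness, each nonzero action can be written uniquely as $re$, where $r\in(0,1]$ and $e$ is the farthest point of $\A$ on its ray from the origin. Set $F^\circ(re)=rF(e)+(1-r)F(0)$ and $F^\circ(0)=F(0)$. Then $F^\circ$ is compatible, and
\[
F^\circ(ta)=tF^\circ(a)+(1-t)F(0)\qquad\text{for all }a\in\A,\ t\in[0,1].
\]
Put $t=1-\sqrt\eps$ and
\[
\eta(\eps)=\sqrt\eps+\max_{b\in\A}\ip{\nabla c(b)-\nabla c(tb)}{b}.
\]
This tends to $0$ with $\eps$, because $\nabla c$ is uniformly continuous on the compact set $\A$.

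Now let $a$ be an $\eps$-best response, and let $p=\E_{F^\circ(a)}[w]$. If $p=\infty$, there is nothing to prove. Otherwise, action $ta$ is paid at least $tp$, so $p-c(a)+\eps\ge tp-c(ta)$. Rearranging and using \eqref{eq:tangent},
\[
p\ge\frac{c(a)-c(ta)-\eps}{1-t}\ge\ip{\nabla c(ta)}{a}-\sqrt\eps\ge\ip{\nabla c(a)}{a}-\eta(\eps).
\]
The claim follows from Observation~\ref{obs:linear}.
\end{proof}

\end{document}
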